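\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\id}{id}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\Tc{{\mathcal T}}
\def\Wc{{\mathcal W}}
\def\Kc{{\mathcal K}}
\def\ii{{\mathrm i}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{question}[thm]{Question}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title[A two-point proof of a Cram\'er-Rao bound]{The Cram\'er-Rao bound for the spectrum of large covariance matrices: a two-point proof}
\author{Claude}
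\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chhaibi, Gamboa, Kammoun and Velasco stated a Cram\'er-Rao bound expressing that the spectrum of a large covariance matrix cannot be estimated faster than $1/n$. Their argument goes through local asymptotic normality and the local asymptotic minimax theorem.

We derive the bound from the Cauchy-Schwarz inequality and a one-dimensional Gaussian integral, under weaker hypotheses and with an explicit constant. The variance must be normalized by $n^2$: we show that the inequality is false with the factor $n$ printed in the original statement.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\hrule
\tableofcontents
\hrule

\section{Introduction}

{\bf Estimating a population spectrum: } Let $\X$ be a $p\times n$ matrix whose columns are independent centered Gaussian vectors with covariance $V$. When $p/n\to c>0$, the spectrum of $\frac1n\X\X^*$ is a blurred version of the spectrum of $V$, and undoing the blur is known as free deconvolution. We are concerned with the accuracy that any such procedure can reach.

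The case $V=x\id$ shows what to expect. The estimator
\begin{equation}\label{eq:example}
\widehat x_n=\frac{\tr \X\X^*}{np}
\qquad\text{satisfies}\qquad
\E\,\widehat x_n=x,\qquad \Var \widehat x_n=\frac{2x^2}{np}\sim\frac{2x^2}{c\,n^2}\ ,
\end{equation}
because it averages the squares of $np$ independent Gaussian variables. The main statistical theorem of Chhaibi, Gamboa, Kammoun and Velasco \cite[Theorem 2.3]{CGKV} is meant to show that this speed $1/n$ cannot be improved when the spectrum has $q$ unknown atoms with unknown weights.

\medskip

{\bf The normalization: } That theorem is printed as $\liminf n\Var\widehat\theta_n\ge C>0$, for regular and asymptotically unbiased estimators $\widehat\theta_n$. In this form it is contradicted by \eqref{eq:example}, and Appendix \ref{app:upper} gives a counterexample for every $q$. The speed $1/n$ announced in \cite[\S1.3]{CGKV}, which is also the scale of the proof in \cite[\S4]{CGKV}, corresponds to
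$$\liminf_{n\to\infty}\ \Var\big(n\,\widehat\theta_n\big)=\liminf_{n\to\infty}\ n^2\Var\widehat\theta_n\ \ge\ C\ ,$$
with regularity understood at that same scale. This is the statement proved here.

\begin{question}
Can this bound be obtained without identifying the limit law of a likelihood ratio?
\end{question}

\subsection{Reformulation as a change of scale}
Write $\X=V^{1/2}\Y$, where $\Y$ has independent standard Gaussian entries. Multiplying every eigenvalue of $V$ by $1+t/n$ has the same effect on $\X$ as keeping $V$ and giving the entries of $\Y$ the variance $1+t/n$. The likelihood ratio for the second operation is a product of $np$ independent scalar factors. Its variance is explicit and stays bounded. On the other hand, a regular estimator has to follow the eigenvalues, which move by an amount of order $1/n$. The Cauchy-Schwarz inequality turns these two facts into the lower bound.

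\subsection{Literature review}
The only earlier argument for this theorem that we know of is in \cite{CGKV}. It expands the Wishart log-likelihood, applies a central limit theorem to obtain local asymptotic normality (LAN), and then appeals to the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}. None of these steps is used below.

Our tools are classical. Bounding a variance through the variance of a likelihood ratio is due to Hammersley \cite{Ham} and to Chapman and Robbins \cite{CR}; see \cite{DSH,TK} for recent developments. Asymptotic bounds of this type based on truncation appear in Pfanzagl \cite{Pfa}, and we claim no novelty for Lemma \ref{lem:two}.

The closest work on covariance matrices is by Koltchinskii \cite[\S7]{Kol}. He compares a scalar covariance matrix with its multiple by $1+\mathrm{const}/\sqrt{np}$ in Kullback-Leibler divergence, and deduces a minimax bound for trace functionals. We use the same dilation. Combined with the Hammersley-Chapman-Robbins inequality, it bounds the variance at each given parameter, whatever the law of $V$, with a constant that is optimal for one atom.

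As for upper bounds, moment estimators of the atoms and weights were studied by Bai, Chen and Yao \cite{BCY} and by Yao, Kammoun and Najim \cite{YKN}. Our counterexample combines their inversion of the moment map with a variant of the unbiased moment estimators of Kong and Valiant \cite{KV}.

\subsection{Structure of the paper}
Section \ref{sec:main} contains the model and the statements. The complete proof of the Cram\'er-Rao bound is Subsection \ref{sec:proof}. Subsection \ref{sec:dir} refines the bound direction by direction. The two appendices examine the printed statement of \cite{CGKV} and play no role in the lower bounds.

\section{Main results}\label{sec:main}

\subsection{The model}
We work in the setting of \cite[\S2.1]{CGKV}. Fix $q\ge1$, $\beta>0$ and integers $p=p_n\geq q$ with $p/n\to c\in(0,\infty)$. The unknown measure $\sum_i w_i\delta_{x_i}$ is encoded by a point $\theta=(x,w)$ of
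$$\Theta=\Big\{(x,w)\in\R^q\times\R^q \ \Big|\ 0<x_1<\dots<x_q,\ \ w_i>0,\ \ \sum_i w_i=1\Big\}\ .$$
The tangent space of $\Theta$ is $\Tc=\{(h,g)\in\R^q\times\R^q\mid\sum_i g_i=0\}$.

Let $\Delta_p$ be the set of $q$-tuples of positive integers with sum $p$. The multiplicities $N=(N_1,\dots,N_q)$ follow the Gibbs law
$$\gamma_{n,w}(k)=\frac1{Z_n(w)}\prod_{i=1}^q\Big(\frac{k_i}{p}\Big)^{\beta n^2w_i},\qquad k\in\Delta_p\ .$$
(In \cite{CGKV} the multiplicities are written with sum $n$. The sum has to be $p$ for a $p\times p$ matrix.) Let $D$ be the diagonal matrix in which $x_i$ is repeated $N_i$ times, let $U$ be a Haar orthogonal matrix, and let $\Y\in M_{p,n}(\R)$ have independent standard Gaussian entries. We take $N$, $U$ and $\Y$ independent. The observation is
$$\X=V^{1/2}\,\Y\ ,\qquad V=U^*DU\ .$$
We write $\P_{n,\theta}$, $\E_\theta$ and $\Var_\theta$ for probability, expectation and variance in this model. The variance of a vector is the sum of the variances of its coordinates. It is $+\infty$ if the vector is not square integrable.

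\subsection{The statement}

\begin{definition}
An estimator $\widehat\psi_n$ of a linear function $\psi(\theta)$ is regular at $\theta$ with rate $r_n$ if, for every $v\in\Tc$, the variable $r_n\big(\widehat\psi_n-\psi(\theta+v/r_n)\big)$ converges in law under $\P_{n,\theta+v/r_n}$ to a limit which does not depend on $v$.
\end{definition}

This is the notion of \cite[\S8.5]{vdV}, where the data are i.i.d.\ and $r_n=\sqrt n$. Unless another rate is named, regular means regular with rate $r_n=n$.

\begin{thm}[Cram\'er-Rao bound]\label{thm:main}
Let $\theta=(x,w)\in\Theta$ and let $\widehat\theta_n=(\widehat x_n,\widehat w_n)$ be an estimator. If $\widehat\theta_n$, or merely $\widehat x_n$, is regular at $\theta$, then
$$\liminf_{n\to\infty}\ n^2\Var_\theta\widehat\theta_n\ \ge\ \frac2c\sum_{i=1}^q x_i^2\ >0\ .$$
\end{thm}

No assumption on the bias is needed. For $q=1$ the estimator \eqref{eq:example} is regular, by the central limit theorem, and achieves equality.

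One may also read $\Var\widehat\theta_n\ge C/n^2$ as an inequality between quadratic forms on $\Tc$. The first item of the next theorem covers that reading.

\begin{thm}[Bounds in every direction]\label{thm:dir}
Let $\theta\in\Theta$. There is $C>0$ such that the following holds for every unit vector $a\in\Tc$ and every estimator $\widehat\psi_n$ of $\psi(\theta)=\langle a,\theta\rangle$.
\begin{enumerate}
\item If $\widehat\psi_n$ is regular at $\theta$, then $\liminf_n n^2\Var_\theta\widehat\psi_n\ge C$.
\item If $\widehat\psi_n$ is regular at $\theta$ and $\psi(\theta)=\sum_{i=1}^qa_ix_i$, then
$$\liminf_{n\to\infty}\ n^2\Var_\theta\widehat\psi_n\ \ge\ \frac2c\sum_{i=1}^q\frac{a_i^2x_i^2}{w_i}\ .$$
\item With no assumption on $\widehat\psi_n$,
$$\liminf_{n\to\infty}\ \max_{\theta'\in\{\theta,\ \theta+a/n\}} n^2\,\E_{\theta'}\big(\widehat\psi_n-\psi(\theta')\big)^2\ \ge\ C\ .$$
\end{enumerate}
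\end{thm}

\subsection{Further comments}\

\medskip

{\bf Comparison with LAN: } The deterministic term in \cite[Theorem 4.1]{CGKV} corresponds to an information $cw_i/(2x_i^2)$ for the atom $x_i$. Item (2) is the bound given by the inverse of this information, so nothing is lost in the constant by avoiding LAN.

\medskip

{\bf The printed inequality: } The status of $\liminf n\Var\widehat\theta_n\ge C$ is as follows. If regularity is taken with rate $\sqrt n$, the inequality is false for every $q$ (Proposition \ref{prop:upper}). If it is taken with rate $n$, the inequality is false for $q=1$ by \eqref{eq:example}. For $q\ge2$ it then holds only vacuously, because the weights have no regular estimator (Proposition \ref{prop:none}). This is why Theorem \ref{thm:main} asks only for the regularity of $\widehat x_n$, and why item (3) is the meaningful bound for the weights.

\section{Cram\'er-Rao lower bound}

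\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}\

\medskip

{\bf Step 1: A shift forces variance.}

\begin{lemma}\label{lem:two}
Let $P_n$ and $Q_n$ be probability measures such that $L_n=dQ_n/dP_n$ exists and $\limsup_n\Var_{P_n}L_n\le K$, where $0<K<\infty$. Let $s\in\R$, and let $T_n$ be real random variables converging in law to $T$ under $P_n$ and to $T+s$ under $Q_n$. Then
$$\liminf_{n\to\infty}\ \Var_{P_n}T_n\ \ge\ s^2/K\ .$$
\end{lemma}

\begin{proof}
Let $f(y)=\max(-M,\min(y,M))$. By Cauchy-Schwarz,
\begin{equation}\label{eq:CS}
\big(\E_{Q_n}f(T_n)-\E_{P_n}f(T_n)\big)^2=\Cov_{P_n}\big(f(T_n),L_n\big)^2\le\Var_{P_n}f(T_n)\,\Var_{P_n}L_n\ .
\end{equation}
Since $f$ is $1$-Lipschitz, $\Var_{P_n} f(T_n)\le\Var_{P_n} T_n$. Since $f$ is bounded and continuous, letting $n\to\infty$ gives
$$\big(\E[f(T+s)-f(T)]\big)^2\le K\liminf_{n\to\infty}\Var_{P_n}T_n\ .$$
The variable $f(T+s)-f(T)$ is bounded by $|s|$ and tends to $s$ as $M\to\infty$. We conclude by dominated convergence.
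\end{proof}

{\bf Step 2: A Gaussian integral.} Let $\phi_\sigma$ be the centered Gaussian density with variance $\sigma$. For $|\varepsilon|<1$,
\begin{equation}\label{eq:gauss}
\int_\R\frac{\phi_{\sigma(1+\varepsilon)}^2}{\phi_\sigma}
=\frac1{(1+\varepsilon)\sqrt{2\pi}}\int_\R\exp\Big(-\frac{1-\varepsilon}{1+\varepsilon}\,\frac{y^2}2\Big)dy
=(1-\varepsilon^2)^{-1/2}\ .
\end{equation}

{\bf Step 3: Dilation.} Fix $t>0$ and take $n>t$. Let $P_n$ be the law of $(V,\Y)$ under $\theta$. Define $Q_n$ in the same way, except that the entries of $\Y$ have variance $1+t/n$. Under $Q_n$, the matrix $\X=V^{1/2}\Y$ is distributed as the observation with parameter $((1+t/n)x,w)=\theta+v/n$, where $v=(tx,0)$. Applying \eqref{eq:gauss} to each of the $np$ entries of $\Y$, we get
$$\Var_{P_n}L_n=\Big(1-\frac{t^2}{n^2}\Big)^{-np/2}-1\ \longrightarrow\ e^{ct^2/2}-1\ .$$
By regularity, Lemma \ref{lem:two} applies to $T_n=n(\widehat x_{n,i}-x_i)$ with $s=tx_i$. Hence
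$$\liminf_{n\to\infty}\ n^2\Var_\theta\widehat x_{n,i}\ \ge\ \frac{t^2x_i^2}{e^{ct^2/2}-1}\ .$$
The right-hand side tends to $2x_i^2/c$ as $t\to0$. Summing over $i$ proves the theorem. \qed

\begin{remark}[What was used]
The law of $(N,U)$ played no role, beyond not depending on $x$. Regularity was needed only in the directions $(tx,0)$. In these directions it is automatic if $\widehat x_n(\lambda\X)=\lambda^2\,\widehat x_n(\X)$ for $\lambda>0$ and $n(\widehat x_n-x)$ converges in law under $\theta$.

Regularity can also be replaced by asymptotic unbiasedness, in the sense that the bias of $\widehat x_n$ at $((1+t/n)x,w)$ is $o(1/n)$ for each $t\ge0$. It suffices to use \eqref{eq:CS} with $f(y)=y$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:dir}}\label{sec:dir}
We apply the same lemma in other directions. Moving the weights changes $Z_n(w)$, which we only need to know up to a bounded factor.

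\medskip

{\bf Step 1: The Gibbs law.} Let $\Wc$ be the set of probability vectors $u$ with $u_i\ge w_i/2$ for all $i$, and let $\Phi(u)=\sum_iu_i\log u_i$.

\begin{lemma}\label{lem:gibbs}
There are $b,B>0$ such that, for $n$ large, $u\in\Wc$ and $k\in\Delta_p$,
$$\big|\log Z_n(u)-\beta n^2\Phi(u)\big|\le B\ ,\qquad \gamma_{n,u}(k)\le e^{B-b|k-pu|^2}\ .$$
Moreover, for each $R>0$, the values $\gamma_{n,u}(k)$ with $|k-pu|\le R$ are bounded away from zero, uniformly in $u\in\Wc$ and $n$ large.
\end{lemma}

\begin{proof}
For a positive probability vector $y$, let $H(u,y)=\sum_iu_i\log(u_i/y_i)$. The inequality $\log z\le z-1$, used at $z=\sqrt{y_i/u_i}$ and at $z=u_i/y_i$, gives
$$\frac14|u-y|^2\le\sum_i(\sqrt{u_i}-\sqrt{y_i})^2\le H(u,y)\le\sum_i\frac{(u_i-y_i)^2}{y_i}\ .$$
Set $\rho(k)=e^{-\beta n^2H(u,k/p)}$ and $\zeta=\sum_{k\in\Delta_p}\rho(k)$. Then $Z_n(u)=e^{\beta n^2\Phi(u)}\zeta$ and $\gamma_{n,u}=\rho/\zeta$.

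For $n$ large, the lower bound on $H$ gives $\rho(k)\le e^{-b|k-pu|^2}$ with $b=\beta/(8c^2)$. Summing over $\Z^q$ yields $\zeta\le(1+\sqrt{\pi/b})^q$. If $|k-pu|\le R$, then $k_i/p\ge w_i/4$ for $n$ large, and the upper bound on $H$ shows that $\rho(k)$ is bounded away from zero. Rounding the coordinates of $pu$ up or down produces such a $k\in\Delta_p$ with $R=\sqrt q$. So $\zeta$ is bounded away from zero as well, and all the claims follow.
\end{proof}

{\bf Step 2: The likelihood ratio.} Let $v=(h,g)\in\Tc$. Let $P_n$ and $Q_n$ now be the laws of $(N,U,\X)$ under $\theta$ and $\theta+v/n$. Given $(N,U)$, the entries of $U\X$ are independent centered Gaussian variables. For each $i$, a block of $nN_i$ of them has variance $x_i$ under $P_n$ and $x_i+h_i/n$ under $Q_n$. By \eqref{eq:gauss}, for $n$ large,
\begin{equation}\label{eq:second}
\E_{P_n}L_n^2=\sum_{k\in\Delta_p}\frac{\gamma_{n,w+g/n}(k)^2}{\gamma_{n,w}(k)}\ \prod_{i=1}^q\Big(1-\frac{h_i^2}{n^2x_i^2}\Big)^{-nk_i/2}\ .
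\end{equation}
Suppose $|v|\le1$. The product is at most $(1-(nx_1)^{-2})^{-np/2}$, which is bounded. Furthermore,
$$\sum_{k\in\Delta_p}\frac{\gamma_{n,w+g/n}(k)^2}{\gamma_{n,w}(k)}=\frac{Z_n(w)\,Z_n(w+2g/n)}{Z_n(w+g/n)^2}\ .$$
By Lemma \ref{lem:gibbs}, the logarithm of this ratio is at most
$$4B+\beta n^2\big[\Phi(w)-2\Phi(w+g/n)+\Phi(w+2g/n)\big]\ ,$$
which is bounded because the Hessian of $\Phi$ is bounded on $\Wc$. Thus there is $K>0$ such that $\Var_{P_n}L_n\le K$ for all $|v|\le1$ and $n$ large.

\medskip

{\bf Step 3: Conclusion.} Put $T_n=n(\widehat\psi_n-\psi(\theta))$ and $C=(2+\sqrt K)^{-2}\le1/K$. Item (1) is Lemma \ref{lem:two} with $v=a$ and $s=1$.

For item (2), let $\tau=\sum_ia_i^2x_i^2/w_i$. Take $g=0$ and $h_i=ta_ix_i^2/w_i$ with $t>0$ small, so that $s=t\tau$. By Lemma \ref{lem:gibbs}, $N/p\to w$ in probability. Bounded convergence in \eqref{eq:second} gives
$$\E_{P_n}L_n^2\ \longrightarrow\ \exp\Big(\frac c2\sum_i\frac{w_ih_i^2}{x_i^2}\Big)=e^{ct^2\tau/2}\ .$$
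Lemma \ref{lem:two} yields the lower bound $t^2\tau^2/(e^{ct^2\tau/2}-1)$, which tends to $2\tau/c$ as $t\to0$.

For item (3), take $v=a$ and $R_n^2=\max\big(\E_{P_n}T_n^2,\ \E_{Q_n}(T_n-1)^2\big)$. If $R_n$ is finite and $n$ is large, then
$$1-2R_n\le\E_{Q_n}T_n-\E_{P_n}T_n=\Cov_{P_n}(T_n,L_n)\le\sqrt K\,R_n\ .$$
Hence $R_n^2\ge C$. \qed

\appendix

\section{Moments and the factor $n^2$}\label{app:upper}

\begin{proposition}\label{prop:upper}
For every $q\geq 1$ there is an estimator $\widehat\theta_n$ such that, for every compact $\Kc\subset\Theta$,
$$\sup_{\theta\in\Kc}\E_\theta|\widehat\theta_n-\theta|^2=O\big(n^{-2}\log^2n\big)\ .$$
In particular, $\widehat\theta_n$ is regular with rate $\sqrt n$ and limit law $\delta_0$, its bias is $o(n^{-1/2})$, and $n\Var_\theta\widehat\theta_n\to0$ for every $\theta$.
\end{proposition}

\begin{proof}
All estimates below are uniform on $\Kc$. Let $J=2q-1$ and define $\Psi:\Theta\to\R^J$ by $\Psi_j(\theta)=\sum_iw_ix_i^j$.

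\medskip

{\bf Step 1: Estimating the moments.} Take $J$ disjoint blocks of $m=\lfloor n/J\rfloor$ columns of $\X$. Let $S_l$ be the average of $XX^*$ over the columns $X$ of block $l$, and put $M_j=p^{-1}\tr(S_1\cdots S_j)$ for $1\le j\le J$. Given $V$, the $S_l$ are independent with mean $V$. The formula for Gaussian fourth moments gives, for a constant $\kappa$ and any fixed matrix $A$ with Frobenius norm $\|A\|_F$,
$$\E[S_l^2\mid V]=V^2+\frac{V^2+(\tr V)V}{m}\le\kappa\id\ ,\qquad
\Var\big(\tr AS_l\mid V\big)\le\frac{2x_q^2}{m}\|A\|_F^2\ .$$
By telescoping,
$$\tr(S_1\cdots S_j)-\tr V^j=\sum_{l=1}^j\tr A_l(S_l-V)\ ,\qquad A_l=V^{j-l}S_1\cdots S_{l-1}\ .$$
Given $V$, the matrix $A_l$ is independent of $S_l$, and $\E\|A_l\|_F^2\le x_q^{2(j-l)}\kappa^{l-1}p$. So each term of the sum has second moment $O(p/m)=O(1)$. By Lemma \ref{lem:gibbs}, the same is true of $\tr V^j-p\Psi_j(\theta)=\sum_i(N_i-pw_i)x_i^j$. Therefore $\E_\theta|M-\Psi(\theta)|^2=O(n^{-2})$.

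\medskip

{\bf Step 2: Inverting the moment map.} The map $\Psi$ is injective. Indeed, a signed measure with at most $2q$ atoms which annihilates the polynomials of degree at most $2q-1$ is zero, by Lagrange interpolation. If $(h,g)\in\Tc$ is in the kernel of the differential of $\Psi$, then $\sum_i\big(g_if(x_i)+w_ih_if'(x_i)\big)=0$ for all such polynomials $f$. Hermite interpolation gives $h=g=0$. So $\Psi$ is a diffeomorphism onto an open subset of $\R^J$.

Set $\widehat\theta_n=\Psi^{-1}(M)$ if $M\in\Psi(\Theta)$ and $|\Psi^{-1}(M)|\le\log n$. Otherwise, let $\widehat\theta_n$ be a fixed point of $\Theta$. Choose $\delta>0$ such that the closed $\delta$-neighborhood of $\Psi(\Kc)$ lies in $\Psi(\Theta)$. On this neighborhood, $\Psi^{-1}$ and its differential are bounded. For $n$ large, $|\widehat\theta_n-\theta|$ is therefore $O(|M-\Psi(\theta)|)$ when $|M-\Psi(\theta)|\le\delta$, and $O(\log n)$ otherwise. In both cases it is at most $O(\log n)\,|M-\Psi(\theta)|$, and Step 1 concludes.
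\end{proof}

\section{Weights and regularity}

At the scale $1/n$, the multiplicities still live on a lattice, and this rules out regular estimation of the weights. Hirano and Porter \cite{HP} use characteristic functions in a similar way to exclude regular estimators in another setting.

\begin{proposition}\label{prop:none}
If $q\ge2$ and $\theta\in\Theta$, no estimator of $w_1$ is regular at $\theta$ with rate $n$.
\end{proposition}

\begin{proof}
Let $\Lambda=\{j\in\Z^q\mid\sum_ij_i=0\}$ and $g=(c/\beta)\,w_1(e_1-w)$, where $e_1$ is the first basis vector. Then $\sum_ig_i=0$, $g_1>0$, and $(\beta/c)\sum_ig_ij_i/w_i=j_1$ for $j\in\Lambda$. Choose $k^n\in\Delta_p$ with $|k^n-pw|\le\sqrt q$. For $t\in\R$ and $j\in\Lambda$, put
$$r_{n,t}(j)=\frac{\gamma_{n,w+tg/n}(k^n+j)}{\gamma_{n,w+tg/n}(k^n)}\ ,$$
with the value $0$ if $k^n+j\notin\Delta_p$. For fixed $t$ and $n$ large, Lemma \ref{lem:gibbs} gives $r_{n,t}(j)\le C_te^{-b|j|^2/2}$ for all $j$. For fixed $t$ and $j$,
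$$\frac{r_{n,t}(j)}{r_{n,0}(j)}=\prod_{i=1}^q\Big(1+\frac{j_i}{k_i^n}\Big)^{\beta ntg_i}\ \longrightarrow\ e^{tj_1}\ .$$

Suppose that $\widehat w_{n,1}$ is regular with limit $T$. Then $T_n=n(\widehat w_{n,1}-w_1)$ converges in law to $T+tg_1$ under the parameter $(x,w+tg/n)$. Pick a real $\xi\neq0$ such that $\chi=\E e^{\ii\xi T}\ne0$. The conditional expectation $\varphi_n(j)=\E[e^{\ii\xi T_n}\mid N=k^n+j]$ does not depend on $t$, because the law of $\X$ given $N$ involves only $x$. Hence
$$\frac{\sum_j\varphi_n(j)\,r_{n,t}(j)}{\sum_jr_{n,t}(j)}\ \longrightarrow\ \chi\,e^{\ii\xi g_1t}\ .$$
Extract a subsequence along which $\varphi_n(j)\to\varphi(j)$ and $r_{n,0}(j)\to r(j)$ for every $j\in\Lambda$. By dominated convergence, for all real $t$,
$$\sum_{j\in\Lambda}\varphi(j)\,r(j)\,e^{tj_1}=\chi\,e^{\ii\xi g_1t}\sum_{j\in\Lambda}r(j)\,e^{tj_1}\ .$$
Since $r$ has Gaussian decay, both sums are entire functions of $t$, and the identity extends to complex $t$. Both sums have period $2\pi\ii$, and $\sum_jr(j)\ge r(0)=1$. Comparing $t=0$ with $t=2\pi\ii$ gives $e^{-2\pi\xi g_1}=1$, which contradicts $\xi g_1\neq0$.
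\end{proof}

\end{document}
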